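# Making fair clusterings contiguous: approximation algorithms and complexity results

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that make a clustering fair decide who belongs to which cluster. When the clusters are districts, each must also be a connected region, and the boundaries should be short. We show that the three requirements can be met together. For individuals located in a W × W grid, lower and upper quotas on r groups, and any number k of districts, we give a polynomial time algorithm that draws contiguous districts whose total boundary is within a factor O(r² log⁴(rW)) of the shortest possible. The factor does not depend on k, and it holds even against a benchmark whose districts may be disconnected. Quotas are met exactly for disjoint or nested groups, and with a small additive error for overlapping groups. A polynomial dependence on r is necessary unless **P** = **NP**. We also consider repairing an existing map by transfers between neighboring districts. Here we match the least modification cost achievable within a given boundary budget, guarantee contiguity, and bound the factor by which the budget is exceeded.

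**Keywords** Clustering · Fairness · Contiguity · Redistricting · Approximation algorithms · Complexity

## 1 Introduction

Consider a school board that wants every attendance zone to reflect the population of its city. Producing balanced lists of pupils is easy. The board, however, must publish a map. If the city is segregated, many zones have to reach several distant neighborhoods, and no two of them may cross. The board needs to know how much this forces the zones to wind around one another, and how to draw a map that is not much worse than necessary.

**Motivation.** Davidson et al. (2023) introduced the minimal cluster modification for fairness (MCMF) problem and solved it for one protected variable using total unimodularity. Their case study asks whether California's congressional districts can be made fair for several variables at once, and what happens to their shapes. Geography enters through a rule that an area may join only a district that it borders. This rule does not by itself ensure that districts remain connected or compact. For four of the nine variables studied, the rule also made the problem infeasible, and spatial continuity was relaxed.

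We address both difficulties. Our main result shows that contiguity need not be given up, and that its price in boundary length is only polylogarithmic when the number of groups is fixed.

**A Geometric Model of Fair Clustering.** The territory is the square Ω = [0, W]², divided into unit *pixels*. The individuals occupy the centers of distinct pixels. There are r *groups* of individuals, the first of which is the whole population. For a set S of individuals, a(S) ∈ ℤʳ lists the number of members of each group in S. For a region X, a(X) refers to the individuals in X. We are given k ≥ 2 and integer *quota* vectors ℓ ≤ u with ℓ₁ ≥ 2.

**Definition 1** A clustering C₁, …, C_k is **fair** if ℓ ≤ a(C_i) ≤ u for every i.

This covers population balance, the strong fairness of Davidson et al., and the 80% rule for districts of equal population. The groups are *laminar* if any two are disjoint or nested, as happens with one categorical protected variable. In general, d denotes the largest number of groups containing one individual.

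**Definition 2** A **network** is a connected plane straight-line graph in Ω that contains ∂Ω and passes through no individual. Its **length** |G| is the sum of its edge lengths. A **map** is a network with exactly k bounded faces, called **districts**. A map is fair if the clustering given by its districts is fair.

Districts are therefore contiguous, and the sum of their perimeters lies between |G| and 2|G|. The *fair districting problem* asks for a fair map of minimum length. We compare our algorithm with a more permissive kind of solution, in which a cluster may consist of many separate patches.

**Definition 3** A **patchwork** is a fair clustering together with a network H, no face of which contains individuals of two clusters. Its **cost** is |H| + Σ_i diam(C_i).

The diameter of a district is at most half its perimeter. Hence a fair map G is a patchwork of cost at most 2|G|.

**Summary of Main Contributions.** Let λ = log₂(2rW).

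1. We compute a map whose length is O(r²λ⁴) times the cost of the best patchwork (Theorem 1). It is exactly fair for laminar groups and misses each quota by at most 2d − 1 otherwise. To our knowledge, this is the first polylogarithmic approximation for contiguous districting with group quotas and an arbitrary number of districts.
2. For MCMF with transfers between neighbors, we compute a contiguous repair whose modification cost is no larger than that of any repair within a given length budget. We also bound its length (Theorem 2).
3. We show that the number of moves and the boundary length cannot be optimized independently. Insisting on the fewest moves can lengthen the map by a factor Ω(√k) (Proposition 1).
4. We show that approximation within r^(1/2−ε) is **NP**-hard, even for two districts and one categorical variable (Theorem 3).

**Organization.** Section 2 discusses earlier work and collects three tools. Sections 3 and 4 prove the main theorem. Section 5 treats the modification of an existing map, Sect. 6 gives the hardness result, and Sect. 7 concludes.

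## 2 Related work and background

### 2.1 Previous work on fairness, districting and non-crossing networks

Chierichetti et al. (2017) assemble fair clusters from small fair sets called fairlets, and Backurs et al. (2019) find fairlets in a randomly shifted quadtree. The pools of Sect. 3 are a fractional relative of that construction, and our use of shifting follows Arora (1998). Bera et al. (2019) and Bercea et al. (2019) round fractional fair assignments. None of these methods gives contiguous clusters. A recent study of fair geographical partitions likewise reports that its districts can be disconnected (arXiv:2511.19722).

Cohen-Addad et al. (2020) find optimal contiguous, population-balanced partitions of planar graphs in time exponential in k and the branchwidth. Hettle et al. (2021) give compactness guarantees on grids with a single weight. Dharangutte et al. (2025) maximize the population covered by balanced districts. Feldmann and Foschini (2015) obtain a logarithmic ratio for nearly balanced graph partitioning, but their parts may be disconnected. Two colors can always be shared equally among convex regions (Bespamyatnikh et al. 2000). This fails for three colors, and it does not compare the length with the optimum.

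The closest geometric work connects the members of *prescribed* clusters by non-crossing trees. Bereg et al. (2015), following Liebling et al. (1995) and Chan et al. (2013), obtain ratios k + ε and O(√n log k) for n points. Their second algorithm runs the clusters in parallel lanes along one curve, and we borrow this device in Lemma 2.

With prescribed clusters, the price of avoiding crossings is polynomial. Liebling et al. give k pairs in a unit square that require length Ω(k^(3/2)), although their diameters sum to O(k). Our contribution is to construct the curve and the clustering together, so that only O(log W) lanes are needed at any point.

### 2.2 Three tools

A *fractional assignment* consists of numbers ξ(p, i) ≥ 0 with Σ_i ξ(p, i) = 1 for each individual p. The first lemma is known. Its laminar case is the integrality used by Davidson et al. (2023) and Bercea et al. (2019). Its general case is the argument of Beck and Fiala (1981), as adapted by Király et al. (2012) and Bera et al. (2019).

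**Lemma 1** *Suppose ξ meets integer quotas, which may depend on the cluster, and fix any linear cost. In polynomial time we can find an integral assignment within the support of ξ and of no greater cost. It meets the quotas if the groups are laminar, and misses each by at most 2d − 1 otherwise.*

**Proof** For laminar groups, give each cluster a copy of the inclusion tree of the groups, with the quotas as bounds on its arcs. Then ξ is a flow from the individuals through these trees, and we take an integral minimum cost flow.

In general, freeze the integral variables and suppose F > 0 variables remain. At most F/2 individuals have a remaining variable. Fewer than F/2 group–cluster counts involve more than 2d remaining variables. So some nonzero direction preserves all these counts and the total of each individual. Follow it, with the sign that does not increase the cost, until another variable becomes integral, and repeat. A count changes only after it has at most 2d fractional variables, so its total change is less than 2d. □

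A *necklace* is a simple polygonal path Γ together with disjoint closed rectangles, called *beads*, all in the interior of Ω. The path passes through each bead once and meets it nowhere else. The *size* of the necklace is |Γ| plus the total perimeter of the beads.

**Lemma 2** *Suppose we are given a necklace and an ordered list of lanes, each with a subpath of Γ as its range. Each bead is owned by a lane whose range passes through it, and each point of Γ lies in at most ω ranges. Then we can draw the lanes as disjoint simple polygons, arbitrarily close to the necklace and side by side in the given order, so that each contains its own beads. Their total perimeter is O(ω) times the size.*

**Proof** Thicken the necklace slightly to a ribbon. For each lane, draw a path along its range, keeping the given order across the ribbon. At a bead, the owner passes through, the earlier lanes go around one side, and the later lanes go around the other. The paths are disjoint, and each part of the necklace is followed O(ω) times. Thicken each path slightly and add its beads. □

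**Lemma 3** *Let R₁, …, R_k be disjoint simple polygons in Ω whose interiors contain all individuals. Let T ⊆ Ω be a connected union of segments that contains ∂Ω and meets every R_i. Then we can find a map of length at most |T| + Σ_i |∂R_i| whose i-th district contains the interior of R_i.*

**Proof** Take the boundaries of the R_i together with the part of T outside their interiors. This is a network, and the interiors of the R_i are k of its faces. Call them districts. If another bounded face exists, some such face shares an edge with a district. Delete this edge to merge the two. The edge lies on a cycle, so the graph stays connected. Repeat until only the districts remain. □

If an error in Lemma 1 leaves a cluster empty, we represent it in Lemma 3 by a tiny empty triangle touching ∂Ω.

Taking ω = k and one tiny bead per individual shows that *every* clustering can be drawn as a map. The difficulty is to keep the map short.

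## 3 An LP formulation and its rounding

**Theorem 1** *There is a deterministic algorithm, running in time polynomial in r and W, with the following guarantee. If a fair clustering exists, it returns a map whose length is O(r²λ⁴) times the cost of every patchwork, and hence O(r²λ⁴) times the length of every fair map. The map is fair if the groups are laminar. In general, it misses each quota by at most 2d − 1.*

The proof has two stages. In this section, a linear program (LP) decides the scale at which each individual will be combined with others, without regard to crossings. Section 4 realizes these decisions along a single necklace.

**A Hierarchy of Cells.** Put

$$B=\lceil 500r\lambda\rceil,\qquad h=\lceil\log_B 2W\rceil,\qquad c=(rh+1)(2\log_2B+1).$$

Then h ≤ λ and c ≤ 6r log₂(2WB). Substituting the value of B gives

$$6c\le B. \tag{1}$$

Fix a shift σ ∈ {0, …, B^(h−1) − 1}. For 0 ≤ j < h, the lines x ≡ σ and y ≡ σ (mod Bʲ) cut Ω into closed rectangles, the *cells of level j*. The only cell of level h is Ω. The cells form a tree whose leaves are the pixels. The children of a cell form an array with at most B rows and B columns. We write s(Q) = Bʲ for a cell Q of level j, even if ∂Ω has clipped it.

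**Variables and Constraints.** Each non-pixel cell Q has a *pool*, which collects individuals from within Q. The variable m_Q is the number of districts, possibly fractional, that the pool supplies. The variable z_X indicates that cell X is subdivided. For a proper ancestor Q of X, the variable y(X, Q) indicates that X is sent as a whole to the pool of Q.

All variables are nonnegative, with z_Ω = 1 and z_X = 0 for pixels. Writing b_Q = Σ_X y(X, Q) a(X), the LP is

$$\text{minimize}\quad \Phi=\sum_{Q\text{ not a pixel}}s(Q)\,(z_Q+m_Q)$$

subject to

$$z_X+\sum_Q y(X,Q)=z_{\mathrm{parent}(X)}\qquad (X\text{ not the root}), \tag{2}$$

$$m_Q\,\ell\le b_Q\le m_Q\,u\qquad (Q\text{ not a pixel}), \tag{3}$$

$$\sum_Q m_Q=k. \tag{4}$$

A feasible solution is a **plan** if every z_X is 0 or 1, and so is every y(X, Q) for which X is not a pixel. In a plan, the cells with z_X = 1 are *open*. The non-open children of open cells are *atoms*. The atoms tile Ω, and each non-pixel atom goes to a single pool. Only open cells can have m_Q > 0, because ℓ₁ > 0.

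**Lemma 4** *Given a patchwork of cost K, there is a shift for which the LP has value O(BhK).*

**Proof** Let the patchwork have network H and clusters C_i, and choose σ uniformly at random. Open the non-pixel cells that meet H. Each atom is a pixel or lies in one face of H, so its individuals belong to one cluster.

Let Q_i be the lowest open cell containing C_i. Send the atoms containing members of C_i to the pool of Q_i, and send empty atoms to their parents' pools. With m_Q = |{i : Q_i = Q}|, this solution is feasible.

Since H is connected, it meets O(1 + |H|/Bʲ) cells of level j. Also Bʰ ≤ 2BW and |H| ≥ 4W. The z-variables therefore contribute O((B + h)|H|).

The m-variables contribute Σ_i s(Q_i). There are two cases.

*Case 1: Q_i is the lowest of all cells containing C_i.* If this cell has level j + 1, a line of level j separates C_i. That event has probability at most 2 diam(C_i)/Bʲ. Summing over j, the expected contribution of C_i in this case is at most 2Bh·diam(C_i).

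*Case 2: C_i lies in a non-open child X of Q_i.* As |C_i| ≥ 2, the cell X is not a pixel. It is therefore disjoint from H, so it is a full square of side s(Q_i)/B inside a face of H. That face has perimeter at least 4s(Q_i)/B. Different clusters give different faces, so this case contributes at most B|H|/2 in total. □

**Lemma 5** *A feasible solution of value Φ₀ can be converted into a plan of value at most 2Φ₀.*

**Proof** We work downward from the root, processing each cell P that has z_P = 1.

For a child X of P, define its *block* to consist of z_X, m_X, and all variables z_Y, m_Y, y(Y, ·) of proper descendants Y of X. If z_X = 0, the block is zero by (2) and (3). Otherwise, introduce a variable θ_X ≥ 0 and multiply the block by θ_X/z_X.

Consider constraints (2) for proper descendants of X, and constraints (3) for X and its descendants. They are homogeneous and involve only the block, so they hold for every θ_X.

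Now regard the θ_X and the y(X, Q), over all children X of P, as nonnegative unknowns, with θ_X fixed at 0 when z_X = 0. Require that:

- θ_X + Σ_Q y(X, Q) = 1 for each child X;
- b_Q keeps its value when Q is P or an ancestor of P;
- Σ_Q m_Q keeps its value.

These conditions define a polytope that contains the current solution and preserves feasibility. Choose a vertex minimizing Φ. There is one equation per child and at most rh + 1 further equations. Each child has a positive unknown, so at most rh + 1 children have more than one.

For each such child X that is not a pixel, add y(X, Q) to y(Y, Q) for every child Y of X and every Q. Then set y(X, ·) = 0 and z_X = 1. This preserves (2), changes no pool, and adds at most s(P)/B to Φ. By (1), processing P adds at most s(P)/2 in all.

The children of P now satisfy the conditions for a plan, and later steps do not change their variables. The processed cells are exactly the open cells of the final plan. Its value therefore satisfies Φ ≤ Φ₀ + Φ/2. □

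## 4 From a plan to a map

Fix a plan of value Φ. For an individual p in atom A, let x(p, Q) = y(A, Q) if Q is a proper ancestor of A, and let x(p, Q) = 0 otherwise. The part of the pool of Q that lies in cell X is

$$b(Q,X)=\sum_{p\in X}x(p,Q)\,a(\{p\}).$$

In particular, b(Q, Q) = b_Q.

We will cross each cell by parallel strands. Each strand collects the same fraction of every pool that is relevant to the cell. The fractions are exact, so no error accumulates across levels. Each division between two strands is inherited by at most c children, which are B ≥ 6c times smaller. The length caused by that division therefore decays geometrically.

### 4.1 Sweeping a cell proportionally

The following lemma uses a vertex argument familiar from the Steinitz lemma (Grinberg and Sevastyanov 1980) and from algorithms for necklace splitting (Alon and Graur 2021).

**Lemma 6** *Given v₁, …, v_M ∈ ℚᵉ, we can compute continuous, nondecreasing, piecewise linear functions φ_j on [0, 1], with φ_j(0) = 0 and φ_j(1) = 1, such that for every t:*

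*(a) Σ_j φ_j(t) v_j = t Σ_j v_j;*

*(b) at most (e + 1)(log₂M + 1) of the values φ_j(t) lie strictly between 0 and 1.*

**Proof** Append a coordinate 1 to each vector. We define φ on dyadic points by D = ⌊log₂M⌋ + 1 rounds of bisection. Given φ at the ends of [t, t′], let its value at the midpoint be a vertex of

$$\Big\{\psi:\ \varphi(t)\le\psi\le\varphi(t'),\quad \sum_j\psi_jv_j=\tfrac{t+t'}2\sum_jv_j\Big\}.$$

This polytope contains the average of φ(t) and φ(t′). At a vertex, at most e + 1 coordinates differ from both of their bounds. Mark these indices on [t, t′] and on all its subintervals.

A final interval has at most (e + 1)D marked indices. By induction, every unmarked coordinate is 0 or 1 at each of its ends. The appended coordinate shows that Σ_j φ_j increases by M/2ᴰ < 1 across the interval. Hence no unmarked coordinate changes on it. Linear interpolation now gives (a) and (b). □

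For each non-pixel cell P, apply Lemma 6 to its children X. The vector of X is the concatenation of the b(Q, X), where Q ranges over P and its ancestors. Thus e ≤ rh and M ≤ B². We obtain functions φ_X, at most c of which are fractional at any t, with

$$\sum_{X\text{ child of }P}\varphi_X(t)\,b(Q,X)=t\,b(Q,P). \tag{5}$$

### 4.2 The traversal

Order the children of each cell row by row, from left to right within a row. Initialize a global counter τ = 0 and call Visit(Ω, [0, 1], forward). Intervals consisting of one point are allowed.

**Steps of Visit(Q, J, direction):**

1. If Q is a pixel, or if Q is not open and J = [0, 1], return. Such a visit is *terminal*.
2. Divide J into *strands* as follows.
   - If |J|m_Q = 0, then J is a single unlabeled strand.
   - Otherwise, identify J affinely with [τ, τ + |J|m_Q] and cut it at the points corresponding to integers. A piece corresponding to a subinterval of [i − 1, i] is a strand with *label* i. Increase τ by |J|m_Q.
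   - If the number of strands is even, append the right endpoint of J as an unlabeled strand.
3. Process the strands in increasing order. The first has the direction of the visit, and directions alternate after that. For a strand [t, t′], go through the children X of Q, in reverse order if the strand is backward. Whenever φ_X(t) < 1 and φ_X(t′) > 0, call Visit(X, [φ_X(t), φ_X(t′)], direction of the strand).

Let N(Q) be the number of visits to Q, and let N′(Q) be the total number of their strands.

**Lemma 7** *(a) The visits to a visited cell can be ordered from bottom to top so that their intervals consecutively cover [0, 1], with all intermediate endpoints in (0, 1).*

*(b) Σ_Q s(Q) N′(Q) ≤ 6Φ.*

**Proof** (a) The claim holds at the root. Suppose it holds at Q. A visit then has interval [0, 1] exactly when N(Q) = 1. So either all visits to Q are terminal or none is, and we may speak of terminal cells.

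Suppose Q is not terminal. Order its strands first by their visits, and then increasingly within each visit. Their endpoints are 0 = t₀ ≤ t₁ ≤ … ≤ t_{N′(Q)} = 1.

For a child X, let α be the first index with φ_X(t_α) > 0, and let β be the first with φ_X(t_β) = 1. Exactly the strands α, …, β visit X. Order the visits to X accordingly. Their intermediate endpoints are φ_X(t_α), …, φ_X(t_{β−1}), which lie in (0, 1).

(b) The argument above shows that N(X) − 1 is the number of indices j with 0 < φ_X(t_j) < 1. Each j is counted for at most c children. Let S be the sum in (b), and let E be the sum of s(X)(N(X) − 1) over visited cells. Then (1) gives

$$E\le (c/B)\,S\le S/6.$$

A visit with interval J has at most |J|m_Q + 3 strands. For an open cell, therefore,

$$N'(Q)\le 3(N(Q)-1)+3(1+m_Q).$$

A visited cell that is neither open nor terminal has N′(Q) = N(Q) ≤ 2(N(Q) − 1). Hence S ≤ 3E + 3Φ ≤ S/2 + 3Φ. □

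Every child of a visited non-terminal cell is visited. So all open cells are visited, and the terminal cells tile Ω. By Lemma 7(a) and (4), the counter ends at k. The labels are therefore 1, …, k.

During a terminal visit (Y, J), exactly one strand of each proper ancestor Q of Y is being processed. For each individual p ∈ Y and each such Q, assign the amount |J|·x(p, Q) of p to the label of that strand.

If this amount is positive, the strand does have a label. Indeed, m_Q > 0 by (3), and the strand has positive length because one-point strands generate only one-point visits. Let ξ be the resulting assignment.

**Lemma 8** *The assignment ξ is a fractional assignment that meets all quotas. The individuals of a terminal cell that is not a pixel are assigned entirely to one label.*

**Proof** The intervals of the visits to a terminal cell Y have total length 1. For p ∈ Y we have Σ_Q x(p, Q) = 1, where only proper ancestors of Y contribute. So each individual is assigned a total of 1. If Y is not a pixel, it is visited once and lies in an atom with a single pool. This proves the second statement.

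We claim that, for any visit (X, J) and any proper ancestor Q of X,

$$\sum_{(Y,J')}|J'|\,b(Q,Y)=|J|\,b(Q,X),$$

where the sum is over the terminal visits made within that visit.

For a terminal visit, the sum has just this one term. Otherwise, consider a strand [t, t′] of the visit. A child Z that it skips has φ_Z(t) = φ_Z(t′). By induction and (5), the strand contributes

$$\sum_{Z\text{ child of }X}(\varphi_Z(t')-\varphi_Z(t))\,b(Q,Z)=(t'-t)\,b(Q,X).$$

Summing over the strands proves the claim.

The last calculation is also valid when Q = X. Thus a labeled strand I of cell Q supplies exactly |I|b_Q to its label. By (3), this vector lies between |I|m_Q ℓ and |I|m_Q u. The numbers |I|m_Q sum to 1 over the strands labeled i, since these strands partition the counter interval [i − 1, i]. The vector assigned to i therefore lies between ℓ and u. □

Apply Lemma 1 to ξ. The result is our final clustering. For each individual in a terminal pixel, *select* one visit that assigned a positive amount of that individual to its final cluster.

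### 4.3 Drawing the traversal

**Lemma 9** *There is a necklace of size O(BΦ) with the following properties.*

*(a) Every individual lies in the interior of a bead, and each bead contains individuals of exactly one cluster.*

*(b) Let the range of a cluster run from its first bead to its last. Then each point of Γ lies in at most 2h + 1 ranges.*

**Proof** The *box* of a cell of level j is obtained by moving each side inward by (h − j + 1)/(2h + 4). This is less than 1/2, so the box contains the individuals of the cell in its interior. The boxes of the children of Q are disjoint and lie in the interior of the box of Q.

Working upward, we draw the visits to each cell as disjoint paths between the left and right sides of its box. The paths appear in the bottom-to-top order of Lemma 7. A forward visit is traversed from left to right, and a backward visit from right to left.

*Case 1: The cell is terminal.* Draw its visits as horizontal segments. If the cell is nonempty and is not a pixel, it has one visit, and its box becomes a bead. In an occupied pixel, place the segments so that the selected one passes through the individual. A tiny square around that individual becomes a bead.

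*Case 2: The cell Q is not terminal.* Enlarge the boxes of its children slightly. Use disjoint thin bands to join the left side of the box of Q to the first child, the right side of each child to the left side of the next, and the last child to the right side of the box of Q. At the end of a row, the band returns through the gap between rows. The result is a ribbon that passes through each child from left to right. The lengths of the bands and the perimeters of the children sum to O(Bs(Q)).

Draw the strands of Q side by side along this ribbon, in bottom-to-top order. At a child X, use the indices α and β from the proof of Lemma 7. Strands before α pass below the box of X, and strands after β pass above it. Strands α, …, β use the paths already drawn for their visits to X. The orders agree, so there are no crossings.

The strands of one visit to Q are consecutive. Join them by short U-turns, alternately near the two ends of the ribbon, following their directions. Their number is odd, so the resulting path has one end on each side of the box. This completes Case 2.

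Let Γ be the path of the visit to the root. It is simple and meets the beads in the order in which the traversal executes their visits. Property (a) follows from Lemma 8.

Each strand of Q adds O(Bs(Q)) to the length, including its segments in terminal children. The beads in the terminal children of Q have total perimeter O(Bs(Q)). By Lemma 7(b), the size is O(BΦ).

It suffices to check (b) at a bead. Consider the moment when its visit is executed, and let the range of cluster i contain it. Every bead of cluster i is reached while some strand labeled i is being processed. So a strand labeled i has already started, and a strand I labeled i has not yet finished.

If the visit containing I has not begun, the counter lies strictly between i − 1 and i. This accounts for at most one label.

Otherwise, I belongs to one of the at most h non-terminal visits in progress. We claim that I is the current strand or the last labeled strand of that visit. If it is neither, then it has not started, and it lies between two labeled strands of the visit. It therefore corresponds to all of [i − 1, i] and is the only strand labeled i. This contradicts the fact that such a strand has started. Each visit in progress thus accounts for at most two labels. □

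**Proof of Theorem 1** Solve the LP for each of the fewer than 2W shifts and keep the best solution. If some patchwork has cost K, Lemmas 4 and 5 give a plan with Φ = O(BhK). Lemmas 8 and 1 give a clustering with the stated fairness.

Apply Lemma 2 to the necklace of Lemma 9, with one lane per cluster and ω = 2h + 1. Then apply Lemma 3, with T consisting of ∂Ω, Γ and a segment joining them. The resulting map has length

$$O(hB\Phi+W)=O(B^2h^2K)=O(r^2\lambda^4K).$$

It remains to check the running time. There are O(hW²) cells, and Lemma 7(b) bounds the number of strands by a polynomial. Each level in Lemma 5 multiplies bit lengths by at most B^O(1). Since Bʰ ≤ 2BW, they remain polynomial. Lemma 6 uses a fixed constraint matrix at each cell, and the traversal uses only additions and multiplications by precomputed rationals. In both, bit lengths grow additively. All offsets in the drawing can be chosen with polynomially many bits. □

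**A Consequence for Post-Processing.** Take any fair clustering, such as one returned by an MCMF algorithm. Join a minimum spanning tree of the individuals, of length MST, to ∂Ω, and replace a tiny neighborhood of each individual by a square around it. This gives a patchwork. Theorem 1 then yields a map for the same quotas, with the fairness guarantee stated there, of length

$$O(r^2\lambda^4)\Big(W+\mathrm{MST}+\sum_i\operatorname{diam}(C_i)\Big).$$

The example of Liebling et al. (1995) shows that a factor Ω(√k) can be necessary if membership is frozen. The freedom to exchange individuals subject to quotas removes this dependence on k.

## 5 Minimal modification of an existing map

We now turn to transfers between neighbors, as in the case study of Davidson et al. (2023). We are given a map G₀ whose districts D₁, …, D_k are simple polygons. Each contains at least two individuals and shares boundary segments with at most Δ other districts, its *neighbors*.

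Each individual p has a list of permitted districts, chosen from its home district and the neighbors of that district. Assigning p to district i has an arbitrary rational cost w(p, i). For example, the total cost may count the individuals moved. The integer quotas may now differ between districts. A **repair** is a map with numbered districts that respects the lists and meets the quotas.

**Theorem 2** *Suppose a repair of length at most Λ exists. In time polynomial in W and the input size, we can find a map that respects the lists and costs no more than any repair of length at most Λ. Its length is*

$$O\big(\Delta(\log W+\sqrt{r\Delta})\big)\cdot(\Lambda+|G_0|).$$

*It meets the quotas if the groups are laminar, and misses each by at most 2d − 1 otherwise.*

**Proof** *The LP.* Enclose each old district D in a square of pixels whose side S_D is a power of two, with 2 ≤ S_D = O(min(|∂D|, W)). Form its ordinary quadtree, keeping the cells that meet the interior of D. Here s(X) is the side of a cell X, and only individuals of D are counted in X.

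Use nonnegative variables z_X and y(X, i). The variable y(X, i) exists if district i is D or a neighbor of D, and is permitted for all individuals counted in X. Set z_X = 0 for pixels, and z_X = 1 for all other cells meeting ∂D, including the root. For non-root cells, impose

$$z_X+\sum_i y(X,i)=z_{\mathrm{parent}(X)}.$$

The y-variables of all trees define a fractional assignment. Minimize its cost subject to the quotas and the budget

$$\sum_X s(X)z_X\le\kappa(\Lambda+|G_0|)\log W, \tag{6}$$

where κ is a sufficiently large constant.

A repair G of length at most Λ gives a feasible solution of the same cost. In the tree of D, open the non-pixel cells that meet ∂D or G. Assign each nonempty atom to the district of its individuals, and each empty atom to D.

To check (6), fix a side length s. The tree of D has O(|∂D|/s) cells of that side meeting ∂D. The other open cells of that side, over all trees, have disjoint interiors and meet G. There are O(|G|/s) of them. Summing over the O(log W) side lengths gives (6).

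*Rounding.* Treat each D separately by the method of Lemma 5, but process a whole level at once. The unknowns belong to the cells of that level whose parents are open, excluding cells whose z-value is fixed at 1. Their blocks contain no such fixed values.

Hold constant the vectors that D contributes to its at most Δ + 1 recipients, and also its contribution to the cost. These are at most e = r(Δ + 1) + 1 equations. Choose a vertex minimizing the left side of (6). At most e cells have more than one positive unknown. Open those that are not pixels, passing their y-values to their children. The total increase for D is at most

$$\sum_{j\ge0}\min(e,4^j)\,2^{-j}S_D=O(\sqrt e\,|\partial D|).$$

Now apply Lemma 1 to the resulting fractional assignment. This gives the stated cost and fairness. Each non-pixel atom lies in the interior of its old district and is assigned as a whole. Let L_D be |∂D| plus the sum of the sides of the open cells of D. We have shown that

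$$\sum_D L_D=O(\log W+\sqrt{r\Delta})\,(\Lambda+|G_0|). \tag{7}$$

*Drawing.* In D, shrink each nonempty non-pixel atom slightly to form a bead. Put a tiny bead around each remaining individual.

Take ∂D together with the parts of atom boundaries inside D. This set is connected and has length O(L_D). Attach each bead to it by a segment of length at most 1. Break its cycles to obtain a tree, and push the tree slightly into D, leaving a free collar along ∂D. Walking around the tree, and through each bead when it is reached, gives a necklace of size O(L_D) inside D. Start the walk next to the collar.

For each ordered pair (i, j) of neighbors, choose a distinct point in the interior of a common boundary segment. Call it a *gate* owned by i. The boundary of D_i has at most 2Δ gates.

From each of these gates, draw a lane clockwise through the collar of D_i to the start of its necklace. Nesting the lanes avoids crossings. Continue all of them along the whole necklace using Lemma 2. The lane from the gate owned by neighbor j takes the beads assigned to j. One of the lanes owned by i takes the beads assigned to i. Extend the lanes owned by i slightly past the end of the necklace, and join them there.

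The lanes owned by i now branch from this junction, pass through their gates, and end inside the neighbors. They form a simple polygon. These k polygons are disjoint, and their total perimeter is O(Δ Σ_D L_D). Each meets G₀ at a gate. Lemma 3 with T = G₀, together with (7), completes the proof. □

Theorem 1 does not control the number of moves. The next example shows that its length guarantee is incompatible with minimizing that number.

**Proposition 1** *There are maps with r = 1 for which a fair map of length O(k) exists, but every fair map reached by the fewest unrestricted moves has length Ω(k^(3/2)).*

**Proof** Let q be a multiple of 4, and put k = q² and W = 3q. The old districts are 3 × 3 squares. Those in the left half have five individuals, and those in the right half have three. The quota is exactly four.

Order the pixels along the rows, reversing direction after each row. Cut this sequence into k runs of four individuals each. Keeping all pixel edges except those between consecutive pixels of a run gives a fair map of length O(W²) = O(k).

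The minimum number of moves is k/2. With that many moves, every district on the right keeps its three individuals and receives one from the left half. The k/4 districts in the rightmost quarter then have diameter at least W/4. So the length is at least kW/16. □

## 6 Computational intractability with many groups

We use the following **NP**-complete problem (Garey and Johnson 1979, problem SP4).

**Set Splitting**

*Instance:* A finite ground set and a family of subsets, each of size two or three.

*Question:* Can the elements be colored with two colors so that no subset is monochromatic?

With overlapping groups, deciding whether a fair clustering exists already encodes this problem. So the additive error in Theorem 1 cannot be removed altogether unless **P** = **NP**. The next result concerns disjoint protected groups, for which a fair map is easy to find.

**Theorem 3** *For every fixed 0 < ε < 1/2, it is **NP**-hard to approximate fair districting within r^(1/2−ε). This holds even if k = 2, W ≤ r, the groups other than the whole population are disjoint, and the quotas are the floor and ceiling of half of each group.*

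**Proof** Take two disjoint copies of a Set Splitting instance. Suppose that together they have ν elements and μ subsets, and that every element lies in a subset. For an integer q ≥ 10ν, put W = 10qμν.

Place a row of ν squares of side 10qμ across the middle of Ω, one for each element. Divide each square into q² tiles of side 10μ, numbered 1, …, q². For each element v, subset f containing v, and tile number j, create an individual (v, f, j). Put it at an unused pixel center within distance μ of the center of tile j in the square of v.

For each f and j, the individuals (v, f, j) with v ∈ f form a group. Thus r = μq² + 1 ≥ W. A fair map exists by Lemmas 1–3, starting from the uniform fractional assignment.

*Case 1: A splitting exists.* Color the two copies oppositely, so that the colors have equal populations. Draw a path across Ω that passes below the squares of the first color and above those of the second. With ∂Ω, it forms a fair map of length at most 6W.

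*Case 2: No splitting exists.* Consider any fair map and any j. Some tile numbered j contains individuals of both districts, since otherwise the tiles numbered j would define a splitting. The map therefore passes within distance μ of the center of that tile. As the map is connected and contains ∂Ω, it has length at least 4μ in the interior of the tile. Its total length is at least 4μq².

The ratio between the two bounds is q/(15ν). This exceeds r^(1/2−ε) once q^(2ε) > 15ν√(2μ), and such a q has polynomial size. □

## 7 Discussion, conclusions and future work

For a fixed number of laminar groups, exact fairness and contiguity can be achieved with a boundary length within a polylogarithmic factor of the optimum, however many districts are required. With overlapping groups, the same holds up to an additive error that depends only on the overlap. Theorems 1 and 3 together show that the best approximation ratio is polynomial in the number of groups, up to logarithmic factors. Theorem 2 adds guarantees of contiguity and length to the minimal modification approach.

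These results have limits. Boundaries may pass anywhere between individuals, and our districts can contain very narrow corridors. We bound the total length rather than the shape of each district. The guarantees do not cover models in which districts must be unions of indivisible census units. The running times are polynomial in the grid width W rather than in log W.

**Future Work:** The correct exponent of r lies between 1/2 and 2. It is also open whether the dependence on W can be removed for fixed r. Finally, one would like a common extension of Theorems 1 and 2 that allows transfers between distant districts and competes with the shortest map within a given budget of moves.

## References

Alon N, Graur A (2021) Efficient splitting of necklaces. In: Proceedings of ICALP

Arora S (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J ACM 45(5):753–782

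Backurs A, Indyk P, Onak K, Schieber B, Vakilian A, Wagner T (2019) Scalable fair clustering. In: Proceedings of ICML, pp 405–413

Beck J, Fiala T (1981) "Integer-making" theorems. Discrete Appl Math 3(1):1–8

Bera SK, Chakrabarty D, Flores N, Negahbani M (2019) Fair algorithms for clustering. In: Proceedings of NeurIPS

Bercea IO, Groß M, Khuller S, Kumar A, Rösner C, Schmidt DR, Schmidt M (2019) On the cost of essentially fair clusterings. In: Proceedings of APPROX/RANDOM. arXiv:1811.10319

Bereg S, Fleszar K, Kindermann P, Pupyrev S, Spoerhase J, Wolff A (2015) Colored non-crossing Euclidean Steiner forest. arXiv:1509.05681

Bespamyatnikh S, Kirkpatrick D, Snoeyink J (2000) Generalizing ham sandwich cuts to equitable subdivisions. Discrete Comput Geom 24:605–622

Chan TM, Hoffmann HF, Kiazyk S, Lubiw A (2013) Minimum length embedding of planar graphs at fixed vertex locations. In: Proceedings of Graph Drawing

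Chierichetti F, Kumar R, Lattanzi S, Vassilvitskii S (2017) Fair clustering through fairlets. In: Proceedings of NeurIPS

Cohen-Addad V, Klein PN, Marx D (2020) On the computational tractability of a geographic clustering problem arising in redistricting. arXiv:2009.00188

Davidson I, Bai Z, Tran CM, Ravi SS (2023) Making clusterings fairer by post-processing: algorithms, complexity results and experiments. Data Min Knowl Discov 37:1404–1440

Dharangutte P, Gao J, Huang SE, Yu FY (2025) Hardness and approximation algorithms for balanced districting problems. arXiv:2501.17277

Feldmann AE, Foschini L (2015) Balanced partitions of trees and applications. Algorithmica 71(2):354–376

Garey MR, Johnson DS (1979) Computers and intractability: a guide to the theory of NP-completeness. W. H. Freeman, San Francisco

Grinberg VS, Sevastyanov SV (1980) Value of the Steinitz constant. Funct Anal Appl 14:125–126

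Hettle C, Zhu S, Gupta S, Xie Y (2021) Balanced districting on grid graphs with provable compactness and contiguity. arXiv:2102.05028

*Individual and group fairness in geographical partitioning* (2025). arXiv:2511.19722

Király T, Lau LC, Singh M (2012) Degree bounded matroids and submodular flows. Combinatorica 32(6):703–720

Liebling TM, Margot F, Müller D, Prodon A, Stauffer L (1995) Disjoint paths in the plane. ORSA J Comput 7(1):84–88
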